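# Relative Efficiency of Iterated Pre-whitening in Functional Nonparametric Models when the Response Dimension is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression of a response in $\mathbb R^d$ on a functional variable, pre-whitened by an unrestricted VAR(1) fitted to the residuals, when $d$ is a fraction $\gamma<1$ of the sample size $T$. The explanatory variables are i.i.d. and independent of the errors. One smoother is used throughout, the residuals are centred and lagged cyclically, and the error is measured at the design points up to an additive constant. Under conditions on the smoother and on its bias, we obtain a first-order expansion of every iterate without any model for the errors. For uniformly stable Gaussian VAR(1) errors whose coefficient matrix has rank $o(T)$, this gives the loss in closed form. In that model, with an undersmoothed regressogram, one pass asymptotically never costs more than 25% relative to working independence. Every further pass increases the limiting loss exactly when the predictable fraction of the error variance is below $(2+\gamma)/(3+2\gamma)$. A data-driven step length gives an estimator that is asymptotically never worse than working independence.

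*Keywords:* Autoregressive process, Functional data, High dimension, Kernel regression, Pre-whitening, Random permutations

## 1. Introduction

When curves are used to explain a phenomenon observed over time, the response is often recorded at many points as well. This leads to the model

$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T, \tag{1}$$

where $X_t$ lies in a semi-metric space, $Y_t\in\mathbb R^d$, and the errors are autocorrelated. Kernel methods for functional explanatory variables are presented in Ferraty and Vieu (2006).

For a scalar response and a finite-dimensional $X_t$, Xiao et al. (2003) showed that pre-whitening replaces the error variance by the innovation variance. More efficient procedures were given by Su and Ullah (2006) and Linton and Mammen (2008). Dabo-Niang et al. (2016) extended pre-whitening to (1) with $d$ fixed, by fitting a vector autoregression to the residuals. In simulations with $d=1$, they found that repeating the procedure makes it worse. Their application has $d=24$ and $T=89$, so 576 autoregressive coefficients are estimated from 89 vectors.

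In this paper, we ask what the procedure and its iterates do when $d/T$ does not vanish. We answer this for i.i.d. explanatory variables, under the conventions and assumptions of Section 2. The general answer is an explicit recursion, which needs no stationarity, mixing or moment condition on the errors.

The answer is simplest for an undersmoothed regressogram and uniformly stable Gaussian VAR(1) errors with a coefficient matrix of rank $o(T)$. Let $\gamma=d/(T-1)$, and let $r^2$ be the predictable fraction of the variance of a contrast $v'u_t$. After $k$ passes, the loss relative to working independence is asymptotically

$$\psi_k=(1-r^2)\Big\{1+\frac{\gamma}{1-\gamma}(1-\gamma^k)^2\Big\}+\gamma^{2k}r^2 . \tag{2}$$

For $\gamma=0$ and $k\ge1$, this is the familiar value $1-r^2$. For every $\gamma<1$ we have $\psi_1\le5/4$, although the autoregression is not regularized. In contrast, $\psi_k\to(1-r^2)/(1-\gamma)$ as $k\to\infty$. The first pass thus contains an implicit shrinkage, which iteration removes.

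The factor $1/(1-\gamma)$ is the classical cost of estimated control variates (Lavenberg and Welch, 1981). With exogenous regressors, a similar shrinkage occurs in stepwise least squares (Goldberger, 1961) and is undone by backfitting (Buja et al., 1989). Here the regressors are the lagged residuals, so they change at every pass and the iteration is nonlinear. This brings in the first off-diagonal trace of a projection matrix, a quantity that also governs the bias found by Mikusheva and Sølvsten (2025).

In proportional dimension, exact risks under temporal dependence are known for ridge regression (Atanasov et al., 2024; Moniri and Hassani, 2024; Lahiry and Tieplova, 2026). Qiu et al. (2026) showed that pre-whitening can lose efficiency in errors-in-variables models, using a consistent covariance estimate. We know of no earlier risk formula for a pre-whitened smoother whose response dimension is proportional to $T$.

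Our proofs rest on the rule $SAS\approx T^{-1}\operatorname{tr}(A)S^2$, where $S$ is the smoother and $A$ depends on the errors. For rotationally invariant matrices, this idea is due to Shlyakhtenko (2018) and Collins et al. (2018). We prove a version for random permutations that is accurate at the scale of the estimation error.

Section 2 gives the procedure, the assumptions and the results. Section 3 evaluates the formulas and Section 4 concludes. The proofs are in the Appendix.

## 2. Assumptions and main results

Let $Y$ and $M$ be the $T\times d$ matrices with rows $Y_t'$ and $m(X_t)'$. Let $J$ be the centring projection onto $\mathbf 1^\perp\subset\mathbb R^T$. Let $L$ be the cyclic lag, so that $(Lz)_t=z_{t-1}$ with $z_0=z_T$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The smoother is a $T\times T$ matrix $W$. For a semi-metric $\varrho$, the main example is the Nadaraya–Watson matrix

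$$W_{st}=\frac{K(\varrho(X_s,X_t)/h)}{\sum_lK(\varrho(X_s,X_l)/h)} .$$

The procedure is as follows.

1. Compute the working independence fit $\widehat M_0=WY$.
2. Given $\widehat M_k$, put $\widehat U_k=J(Y-\widehat M_k)$ and let $\widehat\Pi_k$ minimize $\|\widehat U_k-L\widehat U_k\Pi'\|_F$ over all $d\times d$ matrices $\Pi$.
3. Put $\widehat M_{k+1}=W(Y-L\widehat U_k\widehat\Pi_k')$ and return to step 2.

This is the procedure of Dabo-Niang et al. (2016) with one lag and three conventions: a common smoother for all passes, centred residuals, and a cyclic lag.

Put $Z_k=J(\widehat M_k-M)$. For a deterministic nonzero $v\in\mathbb R^d$, the loss and the relative efficiency are

$$\ell_k=\|Z_kv\|^2,\qquad RE_k=\ell_k/\ell_0 .$$

The level of a fit has no effect on later passes and can always be set to the sample mean, which is why we leave it out. Finally, let

$$S=JW,\qquad U=J(Y-M),\qquad B=J(WM-M).$$

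All objects may depend on $T$. We use the following assumptions.

**H1** *(Sampling)* The $X_t$ are i.i.d. and independent of $(u_t)$. The matrix $U$ has rank $d$ almost surely, and $\gamma=d/(T-1)\le\gamma_0<1$.

**H2** *(Smoother)* $W$ is a function of $X_1,\dots,X_T$ with $W\mathbf 1=\mathbf 1$, and permuting the $X_t$ permutes its rows and columns accordingly. There are numbers $p\to\infty$ with $p\log^3T/T\to0$ such that, with probability tending to one,

$$\max_{s,t}|W_{st}|\le Cp/T,\qquad \max_s\sum_t(|W_{st}|+|W_{ts}|)\le C,\qquad \|W\|_F^2\ge p/C .$$

**H3** *(Bias)* $\beta=\max_{x\ne0}\|Bx\|/\|Ux\|\to0$ in probability.

**Remark 1.**

- *Suppose that $K$ is supported on $[0,1]$ and lies between two positive constants there. Suppose also that $\mathbb P\{\varrho(x,X_1)\le h\}\asymp\phi(h)$ uniformly in almost all $x$, with $\phi(h)\to0$ and $T\phi(h)/\log^3T\to\infty$. By Chernoff's inequality, with probability tending to one every ball centred at a design point contains of order $T\phi(h)$ points. Hence **H2** holds with $p=1/\phi(h)$.*
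- *By the regressogram we mean averaging within $p$ cells, each of probability of order $1/p$. It satisfies **H2** under the stated conditions on $p$. In this case $S$ is an orthogonal projection and $SB=0$.*
- ***H3** asks that the bias be small relative to the noise in every contrast. It does not require undersmoothing. For the kernel above, $\beta=O(h^a)$ if $\|m(x)-m(y)\|\le C\varrho(x,y)^a$ and the eigenvalues of $U'U/T$ are bounded away from zero.*

From now on, $S$, $L$ and the matrices built from them are operators on $\mathbf 1^\perp$, and $I=J$ is the identity of that space. Put $\tau(A)=\operatorname{tr}(A)/(T-1)$.

Let $V$ be the projection onto the columns of $U$, and let $P=LVL'$. The least squares coefficient $\Pi_\circ$ computed from the true errors is defined by $PU=LU\Pi_\circ'$. Put

$$\xi=Uv,\quad \hat e=(I-P)\xi,\quad \hat\sigma^2=\frac{\|\xi\|^2}{T},\quad \delta^2=p+T\beta^2,\quad c=\frac{1+\operatorname{tr}\Pi_\circ}{T-1-d}.$$

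Thus $\hat\sigma^2\delta^2$ is the order of the variance plus the worst-case squared bias. Since $\operatorname{tr}L=-1$ on $\mathbf 1^\perp$ and $\operatorname{tr}(LV)=\operatorname{tr}\Pi_\circ$, we have

$$\tau\{(L+cI)(I-V)\}=0,\qquad |c|\le1. \tag{3}$$

The general expansion is computed as though $S$ commuted with $L$ and $V$. Formally, we work with tensors $F=\sum_iR_i\otimes A_i$ and define

$$\overline F=\sum_iR_iA_i,\qquad [F]=\sum_i\tau(A_i)R_i .$$

In tensor formulas, $S$ and all brackets act in the left factor, while $L$ and $V$ act in the right factor. Start from the tensor $D_0=SV$ and the matrix $B_0=B$, and define

$$\begin{aligned}
N_k&=D_k+(I-[D_k])(I-V)/(1-\gamma),\\
\Lambda_k&=[LN_k']\,[N_kN_k']^{-1},\\
E_k&=LV-c(I-V)-\Lambda_kN_k,\\
D_{k+1}&=S\big(V-E_kL'V+[E_kL']D_k\big),\\
B_{k+1}&=B+S[E_kL']B_k+S\Lambda_kB_k\Pi_\circ' .
\end{aligned} \tag{4}$$

We have $D_kV=D_k$ and $[N_k]=I$. Hence $[N_kN_k']=I+[(N_k-I)(N_k-I)']\succeq I$, and the inverse exists.

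The following theorem holds without any model for the errors. Remainders of vectors are measured in Euclidean norm.

**Theorem 1.** *Under **H1**–**H3**, for every fixed $k\ge0$, the matrix $\widehat\Pi_k$ is unique with probability tending to one, and*

$$Z_kv=B_kv+\overline{D}_k\,\xi+o_p(\hat\sigma\delta).$$

*In particular, for the regressogram,*

$$Z_1v=Bv+S\big\{\hat e+cL'\hat e+(\gamma+(1-\gamma)c^2)\xi\big\}+o_p(\hat\sigma\delta). \tag{5}$$

By (3), the vector in braces has norm at most $3\|\xi\|$, whatever the errors and whatever $\gamma<1$. The next theorem solves the recursion under a single scalar condition. Put $G_k=\sum_{j=0}^k(\gamma S)^j$.

**Theorem 2.** *Under **H1**–**H3**, if $\operatorname{tr}\Pi_\circ=o_p(T)$, then for every fixed $k\ge0$,*

$$Z_kv=G_k(Bv+S\hat e)+\gamma^kS^{k+1}P\xi+o_p(\hat\sigma\delta).$$

The trace condition always holds when $d=o(T)$. It also holds in the following model, where the serial dependence is carried by relatively few directions.

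**H4** *(Errors)* The process $u_t=\Pi u_{t-1}+e_t$ is stationary, with $e_t$ i.i.d. $\mathcal N_d(0,\Sigma)$ and $\Sigma$ positive definite. Moreover, $\operatorname{rank}\Pi=o(T)$ and $\sum_{j\ge0}\|\Sigma^{-1/2}\Pi^j\Sigma^{1/2}\|\le C$.

Under **H4**, put

$$\sigma^2=\operatorname{Var}(v'u_t),\qquad r^2=1-v'\Sigma v/\sigma^2,\qquad q=\gamma+(1-\gamma)r^2 .$$

**Theorem 3.** *Under **H1**–**H4**, for every fixed $k\ge0$,*

$$\ell_k=\|G_kBv\|^2+\sigma^2\big\{(1-q)\|G_kS\|_F^2+q\gamma^{2k}\|S^{k+1}\|_F^2\big\}+o_p(\sigma^2\delta^2).$$

**Corollary 1.** *Assume **H1**–**H4** and the undersmoothing condition $T\beta^2=o_p(p)$. Let $\psi_k$ be given by (2).*

*(a) For the regressogram and every fixed $k$, $RE_k=\psi_k+o_p(1)$.*

*(b) For the Nadaraya–Watson smoother with the uniform kernel, $RE_1\le\psi_1+o_p(1)$.*

*(c) If $W$ has nonnegative entries and $\|W-W'\|_F^2=o_p(p)$, then*

$$RE_2-RE_1\ge\gamma^2(2-3q)\,\|S^2\|_F^2/\|S\|_F^2-o_p(1).$$

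*(d) Consider the regressogram, with $\gamma$ bounded away from zero. Put*

$$\hat q=\frac{\|L\widehat U_0\widehat\Pi_0'v\|^2}{\|\widehat U_0v\|^2},\qquad \hat\lambda=\frac{\hat q-\gamma}{\gamma^2(1-\hat q)+(1-\gamma)^2\hat q}.$$

*Then $\widehat M_0+\hat\lambda(\widehat M_1-\widehat M_0)$ has relative efficiency $\psi_*+o_p(1)$ for the contrast $v$, where*

$$\psi_*=1-\frac{(1-\gamma)r^4}{\gamma+(1-2\gamma)r^2}\le\inf_{k\ge0}\psi_k\le1 .$$

**Remark 2.** *Fix $\gamma\in(0,1)$. Then $\psi_k$ is a convex quadratic function of $1-\gamma^k$, minimized at a point smaller than one. This has the following consequences.*

- *We have $\psi_1=1+(1-\gamma)\{\gamma-(1+2\gamma)r^2\}\le5/4$. The first pass helps exactly when $r^2>\gamma/(1+2\gamma)$.*
- *We have $\psi_1<\psi_2<\psi_3<\cdots$ exactly when $r^2<(2+\gamma)/(3+2\gamma)$. This threshold always exceeds $3/5$. For every $r^2<1$, the sequence is eventually increasing.*
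- *Every $\psi_k$ exceeds $1-r^2$. In the setting of Corollary 1(a), the full fixed-dimension gain is therefore retained if and only if $d=o(T)$.*

**Remark 3.** *Part (c) applies to the kernels of Remark 1 when $\varrho$ is the Euclidean distance between finitely many fixed scores having a continuous positive density on a cube. Indeed, outside a vanishing boundary layer, the normalizing sums of neighbouring points have ratio tending to one. Also $\|S^2\|_F^2\asymp p$, because each row of $W^2$ is a probability vector supported on $O(T/p)$ points. For fixed $\gamma>0$ and $q<2/3$, the second pass is then worse than the first at leading order.*

*The bound $5/4$ concerns the variance only. By Theorem 3, a kernel smoother also has its bias multiplied by $G_k$, whereas the bias of the regressogram is unchanged.*

## 3. Numerical results

Table 1 evaluates the limits in Corollary 1(a) and (d); it is not a simulation. The value $\gamma=3/11$ corresponds to $d=24$ and $T=89$. We borrow only these sizes from the ozone study of Dabo-Niang et al. (2016), whose explanatory curves are lagged responses and do not satisfy **H1**.

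Table 1: Limiting relative efficiencies, with $\psi_\infty=\lim_k\psi_k$

| $\gamma$ | $r^2$ | $\psi_1$ | $\psi_2$ | $\psi_3$ | $\psi_\infty$ | $\psi_*$ |
|---|---|---|---|---|---|---|
| 3/11 | 0 | 1.198 | 1.321 | 1.360 | 1.375 | 1.000 |
| 3/11 | 0.25 | 0.917 | 0.992 | 1.020 | 1.031 | 0.882 |
| 3/11 | 0.50 | 0.636 | 0.663 | 0.680 | 0.688 | 0.636 |
| 3/11 | 0.80 | 0.299 | 0.269 | 0.272 | 0.275 | 0.269 |
| 0.8 | 0 | 1.160 | 1.518 | 1.953 | 5.000 | 1.000 |
| 0.8 | 0.50 | 0.900 | 0.964 | 1.107 | 2.500 | 0.900 |

For $\gamma=3/11$, the first pass helps when $r^2>3/17\approx0.18$. The second improves on it only when $r^2>25/39\approx0.64$. At $r^2=0.25$, one pass gains 8%, the second gives back almost all of this gain, and the third is worse than no pre-whitening.

## 4. Conclusion

We have obtained the first-order error of each iterate of VAR(1) pre-whitening in proportional dimension, for i.i.d. explanatory variables. In the setting of Corollary 1(a), stopping after one pass protects against the overfitting of the autoregression. In the limit, a single pass with an estimated step length is at least as good as any fixed number of passes.

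The mechanism disappears when $d=o(T)$, so it does not explain the deterioration that Dabo-Niang et al. (2016) report for $d=1$. Our results also keep $k$ fixed as $T\to\infty$, and so do not describe the algorithm run to convergence on one sample. Dependent explanatory variables, several lags and different bandwidths at different passes are not covered.

## 5. Appendix: Proofs of Theorems

Constants $C$ may depend on $k$ and on the constants in the assumptions. Let $V_k$ be the projection onto the columns of $\widehat U_k=U-Z_k$. Since $JW=JWJ$, the procedure reads

$$Z_0=B+SU,\qquad Z_{k+1}=B+SU-SLV_kL'(U-Z_k). \tag{6}$$

By **H1**, permuting the $X_t$ at random does not change the joint law of the data. After relabelling the rows, this amounts to keeping $S$ and $B$ and replacing $(U,L)$ by $(\Omega U,\Omega L\Omega')$, where $\Omega$ is an independent uniform permutation matrix. The quantities $\beta$, $c$, $\hat\sigma$ and $\Pi_\circ$ do not depend on $\Omega$.

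We condition on everything except $\Omega$. It suffices to argue along arbitrary deterministic sequences that satisfy the bounds of **H2** and $\beta\to0$. Both (4) and (6) are equivariant under a change of basis in $\mathbb R^d$. In Sections 5.1–5.3 we may therefore assume $U'U=I_d$ and $\|v\|^2=T$. Then

$$V=UU',\qquad \Pi_\circ'=U'L'U,\qquad \|B\|=\beta,\qquad \hat\sigma=1 .$$

Put $\varepsilon^2=p/T$ and $\eta^2=\varepsilon^2\log T$. We use three kinds of sequences.

- A *permuted matrix* is $\Omega A^0\Omega'$, where $A^0$ is a deterministic operator on $\mathbf 1^\perp$ with bounded norm.
- A *permuted vector* is $\Omega\zeta^0$, where $\zeta^0\in\mathbf 1^\perp$ is deterministic and $\|\zeta^0\|=O(\sqrt T)$.
- The class $\mathcal R$ consists of the deterministic operators on $\mathbf 1^\perp$ with bounded norm, rows and columns of norm $O(\varepsilon)$, and entries $O(\varepsilon^2)$.

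The class $\mathcal R$ contains $S$ and is closed under sums and transposition. It contains $R_1QR_2$ whenever $R_1,R_2\in\mathcal R$ and $Q$ is deterministic and bounded. Its elements satisfy $\|R\|_F^2=O(p)$.

**Lemma 1.** *Let $R,R_1,R_2\in\mathcal R$, let $A$ be a permuted matrix with zero trace, and let $\zeta,\zeta^*$ be permuted vectors.*

*(i) $\mathbb E\|Q\zeta\|^2\le C\|Q\|_F^2$ for every deterministic matrix $Q$.*

*(ii) $\mathbb E\|R_1Ay\|^2\le C\eta^2\|y\|^2$ for every deterministic vector $y$.*

*(iii) $\|R_1AR_2\|=O_p(\eta\log T)=o_p(1)$.*

*(iv) $\mathbb E\|R_1AR_2\zeta\|^2\le C\eta^2p$.*

*(v) If $H^0$ and $\widetilde B$ are deterministic $T\times d$ matrices with centred columns and bounded norms, and $H=\Omega H^0$, then $\mathbb E\|RH\widetilde B'\zeta\|^2\le Cp$.*

*(vi) If $\|\zeta\|_\infty+\|\zeta^*\|_\infty=o(\sqrt T)$, then $\zeta'R\zeta^*=\tau(R)\,\zeta'\zeta^*+o_p(p)$.*

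### 5.1. Proof of Lemma 1

By symmetry, $\mathbb EA=0$ and $\mathbb E(\zeta^*\zeta')=(\zeta'\zeta^*)J/(T-1)$. This proves (i) and gives the mean in (vi). The rest uses three tools.

*Poincaré inequalities.* Let $\iota_1,\dots,\iota_T$ be the standard basis. For a pair $s,t$, put $b=\iota_s-\iota_t$ and let $\theta=\theta_{st}=I_T-bb'$ be the transposition. Then $\sum_{s<t}bb'=TJ$. For a function $f$ of $\Omega$, write $f^\theta=f(\theta\Omega)$. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for vector-valued $f$,

$$\mathbb E\|f-\mathbb Ef\|^2\le\frac1{2T}\sum_{s<t}\mathbb E\|f^\theta-f\|^2. \tag{7}$$

For $f$ with values in the symmetric matrices, put $\mathcal D(f)=(2T)^{-1}\sum_{s<t}(f^\theta-f)^2$. By Huang and Tropp (2021, Proposition 2.4 and Theorem 7.1), inequality (7) implies that, for integers $n\ge2$ and a universal $C$,

$$\{\mathbb E\operatorname{tr}(f-\mathbb Ef)^{2n}\}^{1/(2n)}\le Cn\{\mathbb E\operatorname{tr}\mathcal D(f)^n\}^{1/(2n)}. \tag{8}$$

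*A swapping inequality.* For any matrix function $Q$ of $\Omega$,

$$\frac1T\sum_{s<t}\mathbb E(b'\zeta)^2\|Q^\theta b\|^2=\frac1T\sum_{s<t}\mathbb E(b'\zeta)^2\|Qb\|^2\le C\sum_s\mathbb E\max_t\|Q^{\theta_{st}}\iota_s\|^2, \tag{9}$$

where $\theta_{ss}$ is the identity. The equality follows on replacing $\Omega$ by $\theta\Omega$. With $g_s=\|Q\iota_s\|^2$, the middle term is at most $4T^{-1}\sum_{s,t}\mathbb Eg_s(\zeta_s^2+\zeta_t^2)$. Now use $\mathbb Eg_s\zeta_s^2=\mathbb Eg_s^{\theta_{st}}\zeta_t^2$ and $\sum_t\zeta_t^2\le CT$.

*A bound on columns.* Put

$$\omega=\varepsilon+\max_t\|R_1A\iota_t\|+\max_t\|R_2'A'\iota_t\| .$$

Each maximum runs over $T$ variables of the form $\|R\Omega a\|$, with $a\in\mathbf 1^\perp$ deterministic and bounded in norm. Their means are $O(\varepsilon)$.

Following the martingale method of Maurey (1979), reveal the positions of the entries of $a$ in decreasing order of modulus. Two possible positions of $a_l$ are coupled by exchanging it with a later entry. This changes $\|R\Omega a\|$ by at most $C\varepsilon|a_l|$. Azuma's inequality gives $\mathbb P(\omega>C\varepsilon+x)\le2T\exp\{-x^2/(C\varepsilon^2)\}$. Hence

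$$\omega\le C,\qquad \mathbb P(\omega>C\eta)\le T^{-2},\qquad \mathbb E\omega^{2n}\le(C\eta)^{2n}\quad(1\le n\le\lceil\log T\rceil). \tag{10}$$

*Proof of (ii).* We have $A^\theta-A=-bb'A-\theta Abb'$ and $\theta Ab=Ab-(b'Ab)b$. Thus, for every $y$,

$$\|R_1(A^\theta-A)y\|\le C\omega(|b'Ay|+|b'y|). \tag{11}$$

The squares of the right side sum over $s<t$ to at most $CT\omega^2\|y\|^2$. Apply (7) and (10).

*Proof of (iii).* The increment of $R_1AR_2$ is

$$-(R_1b)(R_2'A'b)'-(R_1\theta Ab)(R_2'b)' .$$

Each of the four vectors $x_b$ appearing here satisfies $\|x_b\|\le C\omega$ and $\sum_{s<t}x_bx_b'\preceq CTI$. The symmetric dilation $f$ of $R_1AR_2$ therefore has $\|\mathcal D(f)\|\le C\omega^2$. Apply (8) and (10) with $n=\lceil\log T\rceil$.

*Proof of (iv).* Put $Q=R_1AR_2$ and write

$$(Q\zeta)^\theta-Q\zeta=(Q^\theta-Q)\zeta-(b'\zeta)Q^\theta b. \tag{12}$$

By (11), (10) and (i), the first term contributes at most $C\mathbb E(\omega^2\|R_2\zeta\|^2)\le C\eta^2p$ to (7). By (9), (11) and (ii), the second contributes at most

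$$C\sum_s\mathbb E\big(\|R_1AR_2\iota_s\|^2+\omega^2\|R_2\iota_s\|^2\big)\le C\eta^2p .$$

It remains to bound the mean. Given $\Omega\iota_l=\iota_s$, the conditional mean of $A$ is invariant under the permutations fixing $s$, and has zero row and column sums. It is thus a combination of $J\iota_s\iota_s'J$ and $J$. Its trace is zero and its $(s,s)$ entry is $A^0_{ll}$, so it equals

$$\frac{T^2A^0_{ll}}{(T-1)(T-2)}\,(J\iota_s\iota_s'J-J/T).$$

Since $R_2\mathbf 1=0$, we obtain

$$\mathbb E(Q\zeta)=\frac{T\sum_lA^0_{ll}\zeta^0_l}{(T-1)(T-2)}\;R_1\sum_s(R_2)_{ss}\,\iota_s .$$

This vector has norm $O(\varepsilon^2\sqrt T)=O(\varepsilon\sqrt p)$.

*Proof of (v).* Use (12) with $Q=RH\widetilde B'$, for which $Q^\theta-Q=-Rbb'H\widetilde B'$. The first term contributes at most $C\varepsilon^2T$ to (7). By (9), the second contributes at most $C(\|R\|_F^2+\varepsilon^2\|\widetilde B\|_F^2)$. Both bounds are $O(p)$. The mean is $R\widetilde BH'\zeta/(T-1)$, which has norm $O(T^{-1/2})$.

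*Proof of (vi).* The increment of $\zeta'R\zeta^*$ is $-(b'\zeta)b'R\zeta^*-(b'\zeta^*)(\theta\zeta)'Rb$. Apply (9) to the two terms, with $Q=(R\zeta^*)'$ and $Q=\zeta'R$ respectively. By (7), (i) and the bound on the entries of $R$, the variance is at most

$$C\{p+T\varepsilon^4(\|\zeta\|_\infty^2+\|\zeta^*\|_\infty^2)\}=o(p^2). \qquad\square$$

### 5.2. Proof of Theorem 1

Call a random operator $\Phi$ *tame* if $\|\Phi\|=O_p(1)$ and $\|\Phi\zeta\|+\|\Phi'\zeta\|=O_p(\delta)$ for every permuted vector $\zeta$. Call it *null* if both statements hold with $o_p$.

A permuted matrix maps permuted vectors to permuted vectors. Hence the sums of a permuted matrix and a tame operator form an algebra $\mathcal A$. The tame operators and the null operators are two-sided ideals of $\mathcal A$, closed under transposition. We write $\equiv$ for equality modulo null operators.

A *bias operator* is $\mathcal B=\widetilde BU'$, where $\widetilde B$ is deterministic with centred columns and $\|\widetilde B\|=O(\beta)$.

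**Lemma 2.** *Elements of $\mathcal R$ and bias operators are tame. For $R,R_1,R_2\in\mathcal R$, a permuted matrix $A$, a bias operator $\mathcal B$ and a tame $\Phi$,*

$$R_1AR_2\equiv\tau(A)R_1R_2,\qquad RA\mathcal B\equiv\tau(A)R\mathcal B,\qquad RA\mathcal B'\equiv0,\qquad R\mathcal B\Phi\equiv0 .$$

*Proof.* Tameness follows from Lemma 1(i) and $\beta\sqrt T\le\delta$. The first relation is Lemma 1(iii) and (iv), applied to $A-\tau(A)I$ and its transpose.

In each of the other three relations, the difference of the two sides has norm $O_p(\beta)$. Its transpose maps $\zeta$ to a vector of norm $O_p(\beta\|R'\zeta\|)=o_p(\delta)$. It remains to apply the differences themselves to $\zeta$.

In the second relation, $\mathcal B\zeta$ is deterministic with norm $O(\delta)$, so Lemma 1(ii) applies. In the third, Lemma 1(v) with $H=AU$ gives $O_p(\beta\sqrt p)$. In the fourth, the norm is $O_p(\beta\delta)$. $\square$

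Let $\mathcal R^+$ consist of the matrices $aI+R$ with $a$ bounded and $R\in\mathcal R$. By induction, each tensor in (4) is a sum of boundedly many terms, with left factors in $\mathcal R^+$ and permuted matrices as right factors. The left factors of $D_k$ lie in $\mathcal R$. For the inversion step, write $[N_kN_k']=aI+R\succeq I$ with $a=1/(1-\gamma)$, and use

$$(aI+R)^{-1}=a^{-1}I-a^{-2}R+a^{-2}R(aI+R)^{-1}R .$$

It follows also that $\mathcal B_k=B_kU'$ is a bias operator.

Put $\Delta_k=Z_kU'$, so that $Z_kv=\Delta_k\xi$ and $\widehat U_k=(V-\Delta_k)U$. By (6),

$$\Delta_{k+1}=BU'+SV-SLV_kL'(V-\Delta_k). \tag{13}$$

We prove by induction that

$$\Delta_k\equiv\overline D_k+\mathcal B_k, \tag{14}$$

which gives the expansion in the theorem. For $k=0$, (14) is an equality. Assume it for $k$, so that $\Delta_k$ is tame. We drop the index $k$ except on $V_k$.

*Step 1: the residuals are well conditioned.* By (6), $\Delta=BU'+S\Theta$ with $\|\Theta\|\le C$. For a unit vector $y$ in the range of $V$,

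$$\|y-S\Theta y\|\ge\max\{1-\|S\Theta y\|,\ \|(I-V)S\Theta y\|\}.$$

By Lemma 1(iii), $\|S'(I-V)S-(1-\gamma)S'S\|=o_p(1)$. Therefore, uniformly in $y$,

$$\|(V-\Delta)y\|\ge\tfrac12\sqrt{1-\gamma}-o_p(1).$$

In particular, $\widehat\Pi_k$ is unique with probability tending to one.

Since $\Delta=\Delta V$, the matrix $\mathcal G=(V-\Delta)'(V-\Delta)+I-V$ has an inverse of norm $O_p(1)$. Now $\mathcal G-I$ is tame, and $\mathcal G^{-1}-I=-\mathcal G^{-1}(\mathcal G-I)$ is symmetric, so it is tame too. With $\Psi=\mathcal G^{-1}(V-\Delta)'$, we conclude that $\Psi-V$ is tame and $V_k=(V-\Delta)\Psi\in\mathcal A$.

*Step 2: approximate normal equations.* For any tensor $F$ of the kind described above, Lemma 2 and (14) give

$$S\overline F\Delta\equiv S[F]\Delta,\qquad S\overline F\Delta'\equiv S[FD']. \tag{15}$$

We have $L-E=(L+cI)(I-V)+\Lambda N$. Hence $(L-E)V=\Lambda D$ and, by (3), $[L-E]=\Lambda$. Thus

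$$S(L-\overline E)(V-\Delta)\equiv S\Lambda(\overline D-\Delta)\equiv-S\Lambda\mathcal B. \tag{16}$$

Next, $(I-V)N'=(I-V)(I-[D])'/(1-\gamma)$. Together with (3) and the definition of $\Lambda$, this gives $[EN']=0$.

We also have $E(I-V)=\Xi(I-V)$, where $\Xi=-cI-\Lambda(I-[D])/(1-\gamma)$ acts in the left factor. The identity $[EN']=0$ therefore reads

$$[ED']+\Xi(I-[D])'=0 .$$

So $F=E-\Xi$ satisfies $FV=F$ and $[FD']=-\Xi$. By (15),

$$S\overline F(V-\Delta)'\equiv S\overline F+S\Xi=S\overline E. \tag{17}$$

*Step 3: the next iterate.* Since $(V-\Delta)'V_k=(V-\Delta)'$, relation (17) implies $S\overline EV_k\equiv S\overline E$. By (16) and the last relation of Lemma 2,

$$SLV_k=S\overline EV_k+S(L-\overline E)(V-\Delta)\Psi\equiv S\overline E-S\Lambda\mathcal B .$$

Insert this in (13), and use (15) and Lemma 2 again:

$$\Delta_{k+1}\equiv BU'+SV-S\overline EL'V+S[EL'](\overline D+\mathcal B)+S\Lambda\mathcal BL'V .$$

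Because $U'L'V=\Pi_\circ'U'$, the right side is $\overline D_{k+1}+\mathcal B_{k+1}$. This proves (14).

For the regressogram, all left factors are functions of the projection $S$. We find $SN_0=S$, and hence $S\Lambda_0=\tau(L)S=O(1/T)$. By (3),

$$S[E_0L']=\{\gamma+(1-\gamma)c^2+O(1/T)\}S .$$

Since $SB=0$ and $(I-V)L'\xi=L'\hat e$, formula (5) follows. $\square$

### 5.3. Proof of Theorem 2

We may assume $c\to0$ and $\tau(LV)\to0$. Write $\approx$ when two tensors differ by boundedly many terms whose left factors have norm $o(1)$. We claim that $D_k=SF_k$, with

$$F_k\approx G_k(I-P)V+\gamma^kS^kPV,\qquad \|B_k-G_kB\|=o(\beta).$$

This holds for $k=0$. Assume it for $k$. Cyclicity of the trace gives

$$\tau(LVP)=\tau(LVLVL')=\tau(LV)\to0 .$$

Hence $[LD_k']\to0$, and so $[LN_k']=[LD_k']-c(I-[D_k])'\to0$ in norm. Thus $\|\Lambda_k\|\to0$, $E_k\approx LV$ and $[E_kL']=\gamma I+o(1)$. Recursion (4) becomes

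$$F_{k+1}\approx(I-P)V+\gamma SF_k,\qquad B_{k+1}=B+\gamma SB_k+o(\beta),$$

which proves the claim.

A discarded tensor term contributes $SRA\xi$ with $\|SR\|_F^2=o(p)$. By Lemma 1(i), this is $o_p(\delta)$. The discarded bias contributes $o(\beta\sqrt T)=o(\delta)$. Theorem 1 now gives the result. $\square$

### 5.4. Proof of Theorem 3

The next lemma concerns the law of the errors, before any conditioning.

**Lemma 3.** *Under **H1** and **H4**,*

$$\operatorname{tr}\Pi_\circ=o_p(T),\qquad \frac{\hat\sigma^2}{\sigma^2}=1+o_p(1),\qquad \frac{\|\hat e\|^2}{T\sigma^2}=1-q+o_p(1),$$

*and $\|\xi\|_\infty+\|\hat e\|_\infty=o_p(\sigma\sqrt T)$.*

*Proof.* Change coordinates and rescale so that $\Sigma=I_d$ and $\|v\|=1$. Then $1\le\sigma^2\le C$ and $1-r^2=\sigma^{-2}$. After a rotation, $v$ and the ranges of $\Pi$ and $\Pi'$ lie in the first $d_1=o(T)$ coordinates. Write $U=(U_1,U_2)$ accordingly. The columns of $U_2$ are independent standard Gaussian vectors of $\mathbf 1^\perp$, independent of $U_1$.

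For a unit vector $x$, the Gaussian process $x'u_t$ has variance at least one and a uniformly bounded spectral density. By concentration of Gaussian quadratic forms, $\|Ux\|^2/T$ deviates from $\operatorname{Var}(x'u_t)$ by a fixed amount with probability exponentially small in $T$. A net of $9^{d_1}$ points then shows that $U_1'U_1/T$ is within $o_p(1)$ of the covariance matrix of the first block. This proves the claim on $\hat\sigma^2$. It also gives $\lambda_{\min}(U_1'U_1)\ge T/2$ with probability tending to one.

Let $V^{(1)}$ project onto the columns of $U_1$, and put $P^{(1)}=LV^{(1)}L'$ and $z=(v'e_t)_{t\le T}$. Let $u^{(1)}_t$ denote the first block of $u_t$. The martingale sum $\sum_tz_tu^{(1)}_{t-1}$ has norm $O_p(\sqrt{Td_1})$. The corrections for centring and for the cyclic lag are at most of this order. Hence $\|U_1'L'Jz\|^2=O_p(Td_1)$ and $\|P^{(1)}Jz\|^2=O_p(d_1)$.

Now $\xi=LU\Pi'v+Jz+O_p(1)$, where the remainder comes from $t=1$. The first term lies in the range of $P^{(1)}$. Therefore

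$$w:=(I-P^{(1)})\xi=z+o_p(\sqrt T).$$

Given $U_1$, the matrix $V-V^{(1)}$ is a uniformly distributed projection of rank $d-d_1$ within the range of $I-V^{(1)}$. Put $\gamma_1=(d-d_1)/(T-1-d_1)=\gamma+o(1)$. For unit vectors $x,y$, concentration on the sphere and polarization give

$$\mathbb P\big\{|x'(I-V)y-(1-\gamma_1)x'(I-V^{(1)})y|>a\mid U_1\big\}\le Ce^{-Ta^2/C}.$$

The same holds with $P$ and $P^{(1)}$. A union bound over $O(T)$ pairs of vectors yields

$$\operatorname{tr}\{L(I-V)\}=(1-\gamma_1)\operatorname{tr}\{L(I-V^{(1)})\}+o_p(T)=o_p(T),$$

$$\|\hat e\|^2=(1-\gamma+o_p(1))\|w\|^2,\qquad \|\hat e-(1-\gamma_1)w\|_\infty=o_p(\|w\|).$$

Finally, $\|z\|^2=T+o_p(T)$, $\|z\|_\infty+\|\xi\|_\infty=O_p(\sqrt{\log T})$ and $1-q=(1-\gamma)/\sigma^2$. The remaining claims follow. $\square$

By Lemma 3, Theorem 2 applies. We condition again and expand the squared norm of its leading term. The permuted vectors $\hat e$ and $P\xi$ are orthogonal, and their squared norms are $T\sigma^2(1-q+o(1))$ and $T\sigma^2(q+o(1))$.

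Lemma 1(vi) gives the two variance terms and shows that their cross term is $o_p(\sigma^2p)$. By Lemma 1(i), the cross terms with the deterministic vector $G_kBv$ are $O_p(\sigma^2\delta)=o_p(\sigma^2\delta^2)$. $\square$

### 5.5. Proof of Corollary 1

We have $S^j=JW^j$, so $\|S^j-W^j\|_F=O_p(1)$ for fixed $j\ge1$. By Theorem 3, **H2** and undersmoothing,

$$RE_k=\frac{(1-q)\|G_kS\|_F^2+q\gamma^{2k}\|S^{k+1}\|_F^2}{\|S\|_F^2}+o_p(1). \tag{18}$$

(a) For a projection, the ratio is $(1-q)(1-\gamma^{k+1})^2/(1-\gamma)^2+q\gamma^{2k}$. Substituting $1-q=(1-\gamma)(1-r^2)$ gives (2).

(b) Write $s\sim t$ when $\varrho(X_s,X_t)\le h$, and let $n_s=\#\{t:s\sim t\}$. Row $s$ of $W^2$ is the average of the rows $t\sim s$ of $W$, whose squared norms are $1/n_t$. By convexity and the symmetry of $\sim$,

$$\|W^2\|_F^2\le\sum_{s\sim t}\frac1{n_sn_t}\le\sum_{s\sim t}\frac1{n_s^2}=\|W\|_F^2 .$$

Hence (18) with $k=1$ is at most $(1-q)(1+\gamma)^2+q\gamma^2+o_p(1)=\psi_1+o_p(1)$.

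(c) Nonnegativity gives $\operatorname{tr}\{(W^2)'W^3\}\ge0$. Moreover,

$$\big|\operatorname{tr}(W'W^3)-\|W^2\|_F^2\big|\le\|W-W'\|_F\,\|W^2W'\|_F=o_p(p).$$

Therefore $\|G_2S\|_F^2-\|G_1S\|_F^2\ge2\gamma^2\|S^2\|_F^2-o_p(p)$. Insert this in (18) and drop the nonnegative term $q\gamma^4\|S^3\|_F^2$.

(d) The operators $V_0-V$ and $\Delta_0$ are tame, and $\delta=o_p(\sqrt T)$. Thus $\hat q=\|P\xi\|^2/\|\xi\|^2+o_p(1)=q+o_p(1)$. By Theorem 2,

$$(Z_k-Z_0)v=\frac{1-\gamma^k}{1-\gamma}\,S\{\gamma\hat e-(1-\gamma)P\xi\}+o_p(\sigma\sqrt p).$$

By Lemma 1(vi), uniformly over bounded $\lambda$, the relative efficiency of $\widehat M_0+\lambda(\widehat M_1-\widehat M_0)$ is

$$1-2\lambda(q-\gamma)+\lambda^2\{\gamma^2(1-q)+(1-\gamma)^2q\}+o_p(1).$$

The coefficient of $\lambda^2$ is bounded away from zero, so $\hat\lambda$ is within $o_p(1)$ of the minimizer. The minimum equals $\psi_*$. The value at $\lambda=(1-\gamma^k)/(1-\gamma)$ is $\psi_k$, which gives $\psi_*\le\psi_k$ for every $k$. $\square$

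## References

Atanasov, A., Zavatone-Veth, J.A., Pehlevan, C., 2024. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Buja, A., Hastie, T., Tibshirani, R., 1989. Linear smoothers and additive models. Ann. Statist. 17, 453–510.

Collins, B., Hasebe, T., Sakuma, N., 2018. Free probability for purely discrete eigenvalues of random matrices. J. Math. Soc. Japan 70, 1111–1150.

Dabo-Niang, S., Guillas, S., Ternynck, C., 2016. Efficiency in multivariate functional nonparametric models with autoregressive errors. J. Multivariate Anal. 147, 168–182.

Diaconis, P., Shahshahani, M., 1981. Generating a random permutation with random transpositions. Z. Wahrsch. Verw. Gebiete 57, 159–179.

Ferraty, F., Vieu, P., 2006. Nonparametric Functional Data Analysis: Theory and Practice. Springer.

Goldberger, A.S., 1961. Stepwise least squares: residual analysis and specification error. J. Amer. Statist. Assoc. 56, 998–1000.

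Huang, D., Tropp, J.A., 2021. From Poincaré inequalities to nonlinear matrix concentration. Bernoulli 27, 1724–1744. Numbering as in arXiv:2006.16561.

Lahiry, S., Tieplova, D., 2026. Inference in high-dimensional time series regression models. arXiv:2611.39476.

Lavenberg, S.S., Welch, P.D., 1981. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. Management Sci. 27, 322–335.

Linton, O., Mammen, E., 2008. Nonparametric transformation to white noise. J. Econometrics 142, 241–264.

Maurey, B., 1979. Construction de suites symétriques. C. R. Acad. Sci. Paris Sér. A 288, 679–681.

Mikusheva, A., Sølvsten, M., 2025. Linear regression with weak exogeneity. Quant. Econ. 16.

Moniri, B., Hassani, H., 2024. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702.

Qiu, J., Chen, H., Chen, S.X., 2026. Errors-in-variables regression with estimated cross-observation covariance matrix: to prewhiten or not? arXiv:2601.01351.

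Shlyakhtenko, D., 2018. Free probability of type-B and asymptotics of finite-rank perturbations of random matrices. Indiana Univ. Math. J. 67, 971–991.

Su, L., Ullah, A., 2006. More efficient estimation in nonparametric regression with nonparametric autocorrelated errors. Econometric Theory 22, 98–126.

Xiao, Z., Linton, O., Carroll, R., Mammen, E., 2003. More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. J. Amer. Statist. Assoc. 98, 980–992.
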